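# ESTIMATING A BROWNIAN DRIFT AFTER OPTIONAL STOPPING: A DIFFERENTIAL INEQUALITY, AND CRITICAL DIMENSION FIVE FOR BOUNDED EXPECTED SAMPLING TIME

Claude

*Autonomous unpublished manuscript*

## I. MOTIVATION

This paper asks whether Stein's phenomenon survives optional stopping. For a continuously observed Brownian motion and stopping rules with bounded expected sampling time, the dividing dimension turns out to be five. In five or more dimensions the stopped sample mean is inadmissible under quadratic loss after every such rule. In three and four dimensions it can be made admissible by adding an arbitrarily small expected amount of sampling to a fixed sample.

These facts come from a necessary and sufficient condition in the form of a differential inequality. The condition applies to generalized Bayes estimators for smooth, spherically symmetric priors of power type, and to classes of rules defined by an initial observation period and a moment bound.

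### 1. THE STOPPED SAMPLE MEAN.

Let $Z_t=\mu t+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^k$. The process is observed up to a stopping time $T$, and $\mu$ is then estimated with loss $|d-\mu|^2$. For every $T$, the sample mean $Z_T/T$ is both the maximum likelihood estimator and the generalized Bayes estimator for the uniform prior.

When $T$ is constant, this estimator is admissible if and only if $k\le2$ (Blyth (1951), Stein (1956), James and Stein (1961)). More generally, it follows from Brown (1971) that the estimator for a sufficiently regular spherically symmetric prior density $g$ is inadmissible if and only if

$$\int_1^\infty \big(r^{k-1}g(r)\big)^{-1}dr<\infty. \tag{1.1}$$

Roshka (2026) gives a recent account of the fixed sample theory.

Much less is known for random $T$. Ghosh, Nickerson and Sen (1987) dominate the sample mean under particular sequential schemes. Natarajan and Strawderman (1985) use shrinkage to build two-stage procedures that improve on a fixed sample. Shin, Ramdas and Rinaldo (2019) bound the bias and risk of adaptively collected means.

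The closest work, and our starting point, is Section 10 of Brown (1988). He found that the sample mean is inadmissible even for $k=1$ after a sequential probability ratio test. We know of no earlier necessary and sufficient condition for classes of unbounded stopping rules of arbitrary shape.

### 2. TWO DIFFERENTIAL INEQUALITIES.

Brown (1979, 1988) proposed to decide admissibility by replacing a difference of risks with a differential expression; see also Hartigan (2010). Suppose that $T$ is close to $\tau(|\mu|)$, and write the correction to the sample mean as $T\xi$. The $k$-dimensional form of Brown's sequential inequality is then

$$2\nabla\cdot\xi+\tau^2|\xi|^2\le0. \tag{2.1}$$

For bounded $\tau$ this has a nontrivial solution as soon as $k\ge3$.

We prove that this prediction is correct for rules $T\ge1$ whose sampling time is concentrated on one scale. It fails if $\tau$ is merely a bound on $E_\mu T$. The correction $T\xi$ must then be truncated, and the best truncation gives, up to constants,

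$$\nabla\cdot\xi+\tau|\xi|^{4/3}\le0. \tag{2.2}$$

For constant $\tau$, (2.2) has a nontrivial solution only when $k\ge5$. The main work of the paper is to show that the exponent $4/3$ is exact. When (2.2) has no nontrivial solution, we construct a stopping rule after which the sample mean is admissible.

### 3. PLAN OF THE PAPER.

Part II states three theorems and explains the construction informally. Part III applies them to the sample mean and to power priors. Part IV contains the proofs, of which Section 13 is the central step.

## II. MAIN RESULTS

### 4. DESCRIPTION OF THE PROBLEM.

Put $W_t=Z_t/t$ and $X=Z_1$. A *rule* is a stopping time $T$ of $Z$ such that $1\le T<\infty$ almost surely for every $\mu$. Thus there is an initial period of observation, whose length is the unit of time. Theorem 3 dispenses with it.

An estimator $\delta$ is any $\mathcal F_T$-measurable random vector, and its risk is $E_\mu|\delta-\mu|^2$. Admissibility *after $T$* means admissibility among these estimators with $T$ held fixed. By sufficiency and convexity, nothing changes if one allows only functions of $(T,Z_T)$, or allows randomized estimators.

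Call a positive, locally Lipschitz function $h$ on $[0,\infty)$ *tame* if $|(\log h)'(r)|\le C/(1+r)$. The functions $(1+r)^b\log^c(2+r)$ are examples. For $\frac12<a\le2$ and tame $m$, define

$$\mathcal T(a,m)=\{\text{rules } T:\ E_\mu T^a\le m(|\mu|)\text{ for all }\mu\},$$

$$q=\frac{2(a+1)}3,\qquad p=\frac q{q-1}=\frac{2a+2}{2a-1}.$$

Throughout, $g$ is a positive, smooth, spherically symmetric prior density, possibly improper, with

$$|\partial^\alpha\log g(x)|\le C_\alpha(1+|x|)^{-|\alpha|},\qquad|\alpha|\ge1. \tag{4.1}$$

We write $g(r)$ for its value on $|x|=r$, and put $\gamma=\nabla\log g$.

Let $\varphi_s$ be the $N(0,sI)$ density. For a measure $G$ put $G^*(w,s)=\int\varphi_s(w-\mu)\,G(d\mu)$. The likelihood at $T$ is proportional to $\varphi_{1/T}(W_T-\mu)$. Hence the generalized Bayes estimator is

$$\delta_G=W_T+T^{-1}\nabla\log G^*(W_T,1/T). \tag{4.2}$$

The estimator $\delta_g$ has bounded risk after every rule (Section 9). For $g\equiv1$ it is the sample mean.

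### 5. MAIN RESULTS.

**Theorem 1.** *Let $g$ be as in Section 4, let $\frac12<a\le2$, and let $m$ be tame with $\inf m>1$. The following are equivalent.*

*(a) $\delta_g$ is inadmissible after every $T\in\mathcal T(a,m)$.*

*(b) There is a bounded continuous $\xi:\mathbb R^k\to\mathbb R^k$ such that*

$$\delta_g+\xi(X)\min\{T,|\xi(X)|^{-2/3}\} \tag{5.1}$$

*has strictly smaller risk than $\delta_g$ for every $\mu$ and every $T\in\mathcal T(a,m)$.*

*(c) There is a locally Lipschitz $\xi\not\equiv0$ such that*

$$\nabla\cdot\xi+\gamma\cdot\xi+m(|x|)\,|\xi|^q\le0\quad\text{a.e. on }\mathbb R^k. \tag{5.2}$$

*(d)*

$$\int_1^\infty m(r)\big(r^{k-1}g(r)\big)^{-(2a-1)/3}dr<\infty. \tag{5.3}$$

For $a=2$ and constant $m$, (5.3) is Brown's test (1.1). The next theorem treats a single rule and gives conditions under which (2.1) is the right inequality.

**Theorem 2.** *Let $g$ be as in Section 4, let $\tau$ be tame, and let $T$ be a rule with $E_\mu T^{-2}\le C\tau(|\mu|)^{-2}$ for all $\mu$. If*

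$$\int_1^\infty\tau(r)^2\big(r^{k-1}g(r)\big)^{-1}dr=\infty, \tag{5.4}$$

*then $\delta_g$ is admissible after $T$. If also $E_\mu T^2\le C\tau(|\mu|)^2$ for all $\mu$, then (5.4) is necessary for admissibility. In particular, $\delta_g$ is admissible after every rule if and only if (1.1) fails.*

For the sample mean and power bounds, the inadmissibility assertion needs no initial period.

**Theorem 3.** *Let $k\ge2$, $\frac12<a\le2$ and $b+1<(k-1)(2a-1)/3$. Let $T>0$ be any stopping time with $E_\mu T^a\le C(1+|\mu|)^b$ for all $\mu$. Then $Z_T/T$ is inadmissible.*

### 6. DISCUSSION.

If $h>0$ and $\xi=m^{1-p}|\nabla h|^{p-2}\nabla h/h^{p-1}$, then

$$\nabla\cdot\xi+\gamma\cdot\xi+(p-1)m|\xi|^q=\frac{\nabla\cdot\big(g\,m^{1-p}|\nabla h|^{p-2}\nabla h\big)}{g\,h^{p-1}}.$$

So a weighted $p$-Laplacian takes the place of the linear elliptic operator in Brown's theory. For $a=1$ it is the $4$-Laplacian. The equivalence of (c) and (d) is a form of the known radial test for $p$-parabolicity; see Troyanov (1999). What is new is their equivalence with (a) and (b).

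Here is an informal account of the construction for $g\equiv1$ and $a=1$. Blyth's method calls for finite priors under which the sample mean is nearly Bayes. Where the logarithm of a prior has slope $\epsilon$, a fixed sample incurs an excess Bayes risk of order $\epsilon^2$ per unit of prior mass.

Now move that mass onto closely spaced concentric spheres. The difference between the Bayes estimate and the sample mean is a radial vector whose sign oscillates with $|W_t|$. We stop when this difference vanishes, and such a stop incurs no excess risk at all. (Boundaries defined through mixtures of likelihoods are familiar from Robbins and Siegmund (1970).)

Only a fraction of order $\epsilon t^{-1/2}$ of the paths continues to a large time $t$. Truncation at time $N$ therefore costs $\epsilon N^{1/2}$ in expected time and $\epsilon N^{-3/2}$ in risk. With $N$ of order $\epsilon^{-2}$, the excess risk is $\epsilon^4$. On an annulus of radius $R$ with $\epsilon\approx1/R$, the total is $R^{k-4}$ instead of $R^{k-2}$.

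The construction uses continuous monitoring. The estimator (5.1) does not, so the implication (d)$\Rightarrow$(b) also covers ordinary sequential sampling from $N(\mu,I)$. We do not know whether an integer-valued rule with bounded expectation can make the sample mean admissible when $k=3$ or $4$. We also do not address Brown's question of finding an admissible improvement after a sequential probability ratio test.

## III. STATISTICAL APPLICATIONS

### 7. THE STEIN EFFECT.

Take $g\equiv1$. Theorems 1–3, with $a=1$, constant $m$ and $b=0$, give the following.

**Corollary 1.**

*(i) If $k\le2$, then $Z_T/T$ is admissible after every rule $T\ge1$.*

*(ii) If $k=3$ or $4$, then for every $\varepsilon>0$ there is a rule $T\ge1$ with $\sup_\mu E_\mu T\le1+\varepsilon$ after which $Z_T/T$ is admissible.*

*(iii) If $k\ge5$, then $Z_T/T$ is inadmissible after every stopping time $T>0$ with $\sup_\mu E_\mu T<\infty$.*

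**Example 1.** Let $k\ge3$ and $\frac12<a\le2$. The condition $\sup_\mu E_\mu T^a<\infty$ forces the sample mean to be inadmissible if and only if

$$a>\frac{k+2}{2k-2}.$$

The critical orders for $k=3,4,5$ are $5/4$, $1$ and $7/8$.

**Example 2.** For $k\ge5$, the effect can be removed if the expected time grows with $|\mu|$. For $m$ as in Theorem 1, some rule with $E_\mu T\le m(|\mu|)$ removes it exactly when $\int^\infty m(r)r^{-(k-1)/3}dr=\infty$. The critical power is $|\mu|^{(k-4)/3}$. For rules satisfying both moment conditions of Theorem 2 it is $|\mu|^{(k-2)/2}$.

**Example 3.** Let $k\ge5$ and $\xi_0(x)=-x/(1+|x|^2)^2$. Then

$$\nabla\cdot\xi_0\le-(k-4)(1+|x|^2)^{-2},\qquad|\xi_0|^{4/3}\le(1+|x|^2)^{-2}.$$

Given a constant $m$, take $\xi=\theta\xi_0$ with $\theta>0$ small. By optional sampling, integration by parts and Lemma 1 below, (5.1) dominates the sample mean after every rule with $\sup_\mu E_\mu T\le m$. For large $|X|$ the correction is approximately

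$$-X\min\{\theta T/|X|^4,\ \theta^{1/3}/|X|^2\}.$$

It reaches the James–Stein size only on unusually long runs.

### 8. POWER PRIORS.

Let $g(\mu)=(1+|\mu|^2)^{-c/2}$ with $c$ real, and consider rules with bounded expectation. There are three cases.

- If $k-c\le2$, then $\delta_g$ is admissible after all of them.
- If $k-c>4$, it is admissible after none.
- If $2<k-c\le4$, it is inadmissible for $T\equiv1$, but admissible after some rule with $\sup_\mu E_\mu T\le1+\varepsilon$.

The estimate (4.2) is the same function of $(T,Z_T)$ for every rule. The third case is exactly the range in which its admissibility nevertheless depends on which of these rules was used.

## IV. PROOFS

### 9. PRELIMINARIES.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. We use three standard facts (Revuz and Yor (1999)).

- The process $s\mapsto W_{1/s}$ is a standard Brownian motion started at $\mu$.
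- The Burkholder–Davis–Gundy inequality gives $E|B_T|^{2a}\le C\,ET^a$.
- If $ET^{1/2}<\infty$, then $B_{t\wedge T}$ is a uniformly integrable martingale.

By the first fact, $M=\sup_{t\ge1}|W_t-\mu|$ has Gaussian tails and a law free of $\mu$.

Sums, products, minima and real powers of tame functions are tame. A tame $h$ lies between two powers of $1+r$, up to constants, and satisfies

$$h(r')\le h(r)(1+|r-r'|)^C,\qquad h(r')\asymp h(r)\ \text{ if }1+r'\asymp1+r. \tag{9.1}$$

By (4.1), $g$ is tame, and so is

$$\nu(r)=\big((1+r)^{k-1}g(r)\big)^{-1}.$$

Let $0<s\le1$. By (9.1), the posterior density $\varphi_s(\mu-w)g(\mu)/g^*(w,s)$ is at most

$$C\varphi_s(\mu-w)(1+|\mu-w|)^C. \tag{9.2}$$

In particular the posterior variance is at most $Cs$.

Put $v(w,s)=\nabla\log g^*(w,s)$. Integration by parts shows that $v$ is the posterior mean of $\gamma$. Hence (4.1) and (9.2) give

$$|v(w,s)|\le\frac C{1+|w|},\qquad|v(w,s)-\gamma(x)|\le C\,\frac{(1+|w-x|)^3}{(1+|x|)^2}. \tag{9.3}$$

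It follows that $|\delta_g-\mu|\le M+C$ after every rule.

### 10. A RISK INEQUALITY.

**Lemma 1.** *Let $T>0$ be a stopping time, $\delta$ an estimator, and $U=T(\delta-\mu)$. Let $m$ and $\Gamma$ be tame, and suppose that $E_\mu T^a+E_\mu|U|^{2a}\le Cm(|\mu|)$. Let $\xi_0$ be a bounded $\mathcal F_T$-measurable vector such that*

*(i) $E_\mu[\xi_0\cdot U]\le-\Gamma(|\mu|)$ for all $\mu$;*

*(ii) $m(|\mu|)|\xi_0|^q\le C\Gamma(|\mu|)$ outside an event whose $P_\mu$-probability tends to zero faster than every power of $|\mu|$.*

*Put $\xi=\theta\xi_0$ and $\lambda=\xi\min\{T,|\xi|^{-2/3}\}$. For small $\theta>0$, depending only on the bounds above, $\delta+\lambda$ has strictly smaller risk than $\delta$ wherever the latter risk is finite.*

PROOF. Let $L=|\xi|^{-2/3}$. For $\frac12\le a'\le2$,

$$|\lambda/T-\xi|\le|\xi|\,1\{T>L\}\le|\xi|(T/L)^{a'-1/2},\qquad|\lambda|^2\le|\xi|^2T^{a'}L^{2-a'}.$$

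Both right sides contain $|\xi|$ to the power $2(a'+1)/3$. Put $V_{a'}=2|U|T^{a'-1/2}+T^{a'}$. Taking $a'=a$ and $a'=\frac12$, we find that the difference in losses satisfies

$$2\lambda\cdot U/T+|\lambda|^2\le2\xi\cdot U+\min\{|\xi|^qV_a,\ |\xi|V_{1/2}\}. \tag{10.1}$$

By Hölder's inequality, $E_\mu V_a+E_\mu V_{1/2}^{2a}\le Cm$.

Use the first term of the minimum off the exceptional event in (ii). On that event use the second term and Hölder's inequality, which applies because $2a>1$. For $|\mu|\ge r_2$, with $r_2$ independent of $\theta$, the right side of (10.1) then has mean at most $(-2\theta+C\theta^q+\theta)\Gamma$.

For $|\mu|\le r_2$, use the first term everywhere. The mean is at most $-2\theta\Gamma+C\theta^q$. Since $q>1$, both bounds are negative for small $\theta$. $\square$

### 11. PROOF OF THEOREM 1: INADMISSIBILITY.

Clearly (b) implies (a). In this section we prove (c)$\Leftrightarrow$(d) and (d)$\Rightarrow$(b). Note that $q-1=(2a-1)/3$.

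**(c) implies (d).** Put $\Psi(r)=\int_{|x|<r}g\,m|\xi|^qdx$, which is positive for large $r$. Inequality (5.2) says that $g\,m|\xi|^q\le-\nabla\cdot(g\xi)$. The divergence theorem and Hölder's inequality give

$$\Psi(r)^q\le\Big(g(r)\int_{|x|=r}|\xi|\Big)^q\le C\big(r^{k-1}g(r)\big)^{q-1}\Psi'(r)/m(r).$$

So the integrand in (5.3) is eventually at most $C\Psi'\Psi^{-q}$, which is integrable at infinity.

**(d) implies (c).** The function $\psi=m\nu^{q-1}+(1+r)^{-3/2}$ is tame and integrable. It is therefore bounded, and so is $\nu$. For $r_1\ge1$ define

$$\xi_0(x)=-\frac{x}{|x|^kg(x)}\int_{r_1}^{|x|}\psi(r)\,dr\quad\text{if }|x|>r_1,$$

and $\xi_0(x)=0$ otherwise. With $C$ independent of $r_1$,

$$|\xi_0|\le C\nu,\qquad\nabla\cdot\xi_0+\gamma\cdot\xi_0\le-\psi\nu\,1\{|x|>r_1\}. \tag{11.1}$$

Since $m\nu^q\le\psi\nu$, a small multiple of $\xi_0$ solves (5.2).

**(d) implies (b).** Let $T\in\mathcal T(a,m)$. No constant below depends on $T$. For $\delta=\delta_g$ we have $U=B_T+v_T$, where $v_T=v(W_T,1/T)$. Thus $E_\mu|U|^{2a}\le Cm$. By optional sampling,

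$$\Lambda(\mu):=E_\mu[\xi_0(X)\cdot U]=E_\mu[\xi_0(X)\cdot(X-\mu+v_T)].$$

Put $C_0=1+\sup|v|$, and suppose first that $|\mu|\ge r_1-C_0$. Integration by parts (Stein (1981)) gives

$$\Lambda(\mu)=E_\mu\big[(\nabla\cdot\xi_0+\gamma\cdot\xi_0)(X)\big]+E_\mu\big[\xi_0(X)\cdot(v_T-\gamma(X))\big].$$

The event $|\mu|+C_0<|X|<|\mu|+C_0+2$ has probability at least $c$, and on it $|X|>r_1$. Also $|W_T-X|\le2M$. Hence (9.1), (9.3) and (11.1) yield

$$\Lambda(\mu)\le-c\,(\psi\nu)(|\mu|)+C\nu(|\mu|)(1+|\mu|)^{-2},$$

with $c,C$ independent of $r_1$. Because $\psi\ge(1+r)^{-3/2}$, we can fix $r_1$ so large that the second term is at most half the size of the first.

Next suppose that $|\mu|\le r_1-C_0$. Where $\xi_0(X)\ne0$, it points toward the origin and $|X|>r_1$. Therefore $\xi_0(X)\cdot(X-\mu+v_T)\le-|\xi_0(X)|$. This gives $\Lambda(\mu)\le-E_\mu|\xi_0(X)|$, a bound that is continuous and negative.

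So (i) of Lemma 1 holds with $\Gamma=c\psi\nu$. Condition (ii) holds with the exceptional event $\{|X-\mu|>|\mu|/2\}$. This proves (b). $\square$

### 12. BLYTH'S METHOD AND PROOF OF THEOREM 2.

Fix a rule $T$. For a finite measure $G$ with finite second moment, and for $E\in\mathcal F_T$, put

$$J(G;E)=\int E_\mu\big[|\delta_G-\delta_g|^2;E\big]G(d\mu)=\sup_\lambda\int E_\mu\big[2\lambda\cdot(\mu-\delta_g)-|\lambda|^2;E\big]G(d\mu).$$

The supremum is over square integrable $\mathcal F_T$-measurable $\lambda$. Write $J(G)$ when $E$ is the whole space. Then $J$ is additive in $E$, and it is subadditive and positively homogeneous in $G$. Moreover,

$$J(G;E)\le\int E_\mu\big[|\delta_g-\mu|^2;E\big]G(d\mu)\le C\int P_\mu(E)^{1/2}G(d\mu). \tag{12.1}$$

For a ball $D$ we also have

$$J(1_Dg;E)\le C\int_{D^c}P_\mu(E)\,g(\mu)\,d\mu. \tag{12.2}$$

To see this, let $\pi$ be the posterior probability of $D$ under $g$. The left side is the integral over $E$ of $|\mathrm{Cov}(\mu,1_D)|^2/\pi$ against the marginal measure for $g$, where the covariance is posterior. Since the posterior variance is bounded, this integrand is at most $C(1-\pi)$.

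The following is the method of Blyth (1951).

**Lemma 2.** *If $G_n\ge c\,g\,d\mu$ on the unit ball and $J(G_n)\to0$, then $\delta_g$ is admissible after $T$.*

PROOF. Suppose that $\delta_g+\lambda$ is as good as $\delta_g$. Inserting $\lambda/2$ in the supremum gives $\int E_\mu|\lambda|^2G_n(d\mu)\le4J(G_n)$. So $E_\mu|\lambda|^2=0$ for some $\mu$. The measures $P_\mu$ are mutually absolutely continuous on $\mathcal F_T$, and hence $\lambda=0$ almost surely for every $\mu$. $\square$

The next lemma supplies the radial profiles of our priors.

**Lemma 3.** *Let $p\ge2$, and let $\sigma$ be tame with $\int^\infty\sigma=\infty$. Let $K$ be sufficiently large, depending on $p$ and $\sigma$. For $r_0\ge0$ and $\theta>0$, define $f$ by $f=1$ on $[0,r_0]$ and*

$$-f'/f=\ell:=\min\{K/(1+r),\ \theta\sigma f^{-1/p}\},\qquad r>r_0.$$

*Then $f$ is eventually a constant multiple of $(1+r)^{-K}$, and*

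$$\int_{r_0}^\infty\ell^p\sigma^{1-p}f\,dr\le p\,\theta^{p-1}. \tag{12.3}$$

PROOF. Since $\ell\le K/(1+r)$, the solution is positive for all $r$. The integrand in (12.3) is at most $\theta^{p-1}\ell f^{1/p}=-p\,\theta^{p-1}(f^{1/p})'$. This proves (12.3).

Let $y=(1+r)\theta\sigma f^{-1/p}$. If $y<K$ for all $r>r_0$, then $(f^{1/p})'=-\theta\sigma/p$, which contradicts $f>0$. Wherever $y\ge K/2$ we have $(1+r)(\log y)'\ge K/(2p)-C>0$. So $y$ reaches $K$ and never falls below it afterwards. $\square$

We always take $K$ so large that $r^{k+3-K}g(r)\to0$.

**Proof of Theorem 2.** The argument is in the style of Brown and Hwang (1982). Assume (5.4), and apply Lemma 3 with $p=2$, $\sigma=\tau^2\nu$ and $r_0=0$. The functions $f$ and $\ell$ are tame, with constants independent of $\theta$.

Let $G=f(|\mu|)g(\mu)\,d\mu$. In terms of the posterior for $g$, we have $\delta_G-\delta_g=\mathrm{Cov}(\mu,f)/Ef$. By (9.1),

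$$\big|f(|\mu|)-f(|w|)\big|\le C(\ell f)(|w|)\,|\mu-w|(1+|\mu-w|)^C.$$

Together with (9.2) this gives $|\delta_G-\delta_g|\le C\ell(|W_T|)/T$. Splitting according to whether $M\le|\mu|/2$, we obtain

$$E_\mu|\delta_G-\delta_g|^2\le C\ell(|\mu|)^2\big(E_\mu T^{-2}+e^{-c|\mu|^2}\big)\le C(\ell^2\tau^{-2})(|\mu|).$$

Hence $J(G)\le C\int\ell^2\sigma^{-1}f\,dr\le C\theta$. Since $f\ge2^{-K}$ on $[0,1]$, Lemma 2 applies as $\theta\to0$.

Necessity follows from (d)$\Rightarrow$(b) with $a=2$ and $m$ a large multiple of $\tau^2$. For the last assertion take $\tau\equiv1$. Every rule has $E_\mu T^{-2}\le1$, and the rule $T\equiv1$ satisfies both moment conditions. $\square$

### 13. A STOPPING RULE FOR ONE ANNULUS.

**Proposition 1.** *Fix $H\ge1$. Let $R$ be sufficiently large, let $R^{-H}\le\epsilon\le H/R$, and let $N$ be a power of $2$ in $[R^{1/2},R^H]$. There are a rule $T\le N$ and a measure $G$ on $D=\{0.95R\le|\mu|\le2.2R\}$ with the following properties.*

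*(i) $G=g\,d\mu$ on $\{0.95R\le|\mu|\le1.1R\}$, and $G=e^{-\epsilon R}g\,d\mu$ on $\{1.9R\le|\mu|\le2.2R\}$. The total mass of $G$ is at most $CR^kg(R)$.*

*(ii) $T=1$ unless $1.3R\le|X|\le1.7R$.*

*(iii) $E_\mu T^a\le1+C/\log R+C\epsilon N^{a-1/2}$ for every $\mu\in\mathbb R^k$.*

*(iv) $J(G;\{R\le|X|<2R\})\le CR^kg(R)\,\epsilon N^{-3/2}$.*

*The constants depend only on $k,a,H$ and the constants in (4.1).*

The proof occupies this section. Multiplying $g$ by a constant, we assume $g(R)=1$. A quantity is called *negligible* if it is $O(R^{-n})$ for every $n$. Functions of $r$ are also regarded as radial functions on $\mathbb R^k$.

**The prior.** Put $I_i=\{r:|r-3R/2|\le iR/20\}$. Thus $I_4=[1.3R,1.7R]$, $I_8=[1.1R,1.9R]$ and $I_{10}=[R,2R]$.

Choose $\zeta_i$ and $F$ to be fixed smooth functions of $r/R$, with values in $[0,1]$, as follows. The function $\zeta_i$ equals $1$ on $I_i$ and $0$ off $I_{i+1}$. The function $F$ equals $0$ to the left of $I_1$ and $1$ to its right. Put

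$$h=e^{-\epsilon RF},\qquad A=g\,h\,\zeta_7.$$

Define $1<\omega_0<\omega_1$ by

$$\omega_0e^{-\omega_0^2/2}=\epsilon,\qquad\omega_1e^{-\omega_1^2/2}=R^{-2H}. \tag{13.1}$$

Then $\omega_0\asymp\omega_1\asymp(\log R)^{1/2}$. Let

$$\omega(r)=\omega_1-(\omega_1-\omega_0)\zeta_2(r),\qquad\Phi(r)=\int_0^r\omega,$$

and define $r_l$ by $\Phi(r_l)=2\pi l$. Let $S_l$ be surface measure on $\{|\mu|=r_l\}$, or counting measure if $k=1$. Set

$$G=1_D\,g\,h\,(1-\zeta_7)\,d\mu+A\sum_l\frac{2\pi}{\omega(r_l)}S_l.$$

This measure satisfies (i). By the Poisson summation formula, in the sense of distributions,

$$G=\Big(1_D\,g\,h+A\sum_{n\ne0}e^{in\Phi}\Big)d\mu. \tag{13.2}$$

By symmetry there is a continuous real function $u$ such that

$$\nabla G^*(w,s)-v(w,s)G^*(w,s)=u(|w|,s)\,w/|w|.$$

If sampling ends at time $1/s$ with sample mean $w$, then by (4.2)

$$\delta_G-\delta_g=\frac{s\,u(|w|,s)}{G^*(w,s)}\,\frac w{|w|}. \tag{13.3}$$

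The next two lemmas locate the sign changes of $u$, first for large $s$ and then for small $s$.

**Lemma 4.** *Let $r\in I_{10}$, $\omega=\omega(r)$ and $2/\omega^2\le s\le1$. Then, uniformly,*

$$u(r,s)=-2A(r)\,\omega\sum_{n\ge1}ne^{-n^2\omega^2s/2}\sin n\Phi(r)+O\big(\omega e^{-\omega^2/2}+R^{-1/4}\omega e^{-\omega^2s/2}\big).$$

PROOF. Let $|w|=r$ and $v=v(w,s)$. Since $\omega e^{-\omega^2/2}\ge R^{-2H}$, errors of order $R^{-2H}$ may be dropped.

By the definition of $v$, the first term of (13.2) contributes

$$\int\big[(\nabla\varphi_s)(w-\mu)-v\varphi_s(w-\mu)\big]\,g(\mu)\,\big[1_D(\mu)h(\mu)-h(w)\big]\,d\mu.$$

The region $|\mu-w|\ge R/20$ is negligible. In the remaining region the last bracket is $O(\epsilon|\mu-w|)$, and it vanishes unless $r\in I_2$. For $r\in I_2$ we have $\epsilon=\omega e^{-\omega^2/2}$. So this contribution is $O(\omega e^{-\omega^2/2})$.

The $n$th harmonic contributes $E[A_n(w+Y)e^{in\Phi(w+Y)}]$, where $Y\sim N(0,sI)$ and

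$$A_n=inA\nabla\Phi+\nabla A-vA.$$

On $D$ we have $|\partial^\alpha A_n|\le C_\alpha|n|\omega R^{-|\alpha|}$ and $|\partial^\alpha\nabla\Phi|\le C_\alpha\omega R^{-|\alpha|}$.

Suppose first that $|n|>R^{1/20}$. Integrate by parts $j$ times, using

$$e^{in\Phi}=\frac{\nabla\Phi\cdot\nabla e^{in\Phi}}{in|\nabla\Phi|^2}.$$

Each step gains a factor of order $(|n|\omega)^{-1}$. Each derivative of $\varphi_s$ costs a factor of order $s^{-1/2}\le\omega$ in $L_1$. The contribution is therefore $O(\omega|n|^{1-j})$ for every $j$, and the sum over these $n$ is negligible.

Now let $1\le|n|\le R^{1/20}$. Put $z=n\nabla\Phi(w)$, so that $|z|=|n|\omega\le R^{1/12}$. The contribution is $e^{in\Phi(w)}E[e^{iz\cdot Y}\chi(Y)]$, where

$$\chi(y)=A_n(w+y)\exp\big(in[\Phi(w+y)-\Phi(w)-\nabla\Phi(w)\cdot y]\big).$$

For $|y|\le R^{1/8}$, the derivatives of order $j\ge1$ of this exponent are $O(R^{-j/3})$. Hence $|\partial^\alpha\chi|\le C_\alpha|n|\omega R^{-|\alpha|/3}$ there. Replacing $\chi$ by its Taylor polynomial at $0$, of sufficiently high fixed degree, makes a total error $O(R^{-2H})$ over these $n$.

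Differentiating the normal characteristic function gives

$$|E[Y^\alpha e^{iz\cdot Y}]|\le C_\alpha R^{|\alpha|/12}e^{-s|z|^2/2}.$$

Also $\chi(0)=inA(r)\omega\,w/|w|+O(1/R)$. So the Taylor polynomial contributes

$$e^{in\Phi(r)}e^{-n^2\omega^2s/2}\big(inA(r)\omega\,w/|w|+O(|n|\omega R^{-1/4})\big).$$

Sum over $n$, using $\sum_{n\ge1}ne^{-n^2x/2}\le Ce^{-x/2}$ for $x\ge2$. $\square$

**Lemma 5.** *There is $c_0\in(0,1)$ such that, for $0<s\le s_0:=c_0/\omega_1^2$ and $r_l\in I_6$,*

$$u(r_l-\omega_1s,\,s)>0>u(r_l+\omega_1s,\,s).$$

PROOF. Let $|w|=r=r_l\pm\omega_1s$, and consider the posterior for $G$. Write $\rho=|\mu|$, and let $\vartheta$ be the angle between $\mu$ and $w$. Given $\rho$, the direction of $\mu$ has density proportional to $\exp(-r\rho(1-\cos\vartheta)/s)$.

Uniformly on $D$, the spherical average of this exponential is $\asymp(s/R^2)^{(k-1)/2}$, and the conditional mean of $1-\cos\vartheta$ is $O(s/R^2)$. Using (9.3), we get

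$$u(r,s)/G^*(w,s)=E[\rho-r]/s+O(1/R). \tag{13.4}$$

Moreover, up to a factor bounded above and below, the posterior law of $\rho$ is proportional to $e^{-(\rho-r)^2/2s}$ times the radial distribution of $G$.

Measure that distribution in units of $R^{k-1}/\omega_1$. It has an atom of size $\asymp1$ at $r_l$, no other mass within $5/\omega_1$ of $r$, and mass $O(1)$ on each interval of length $1/\omega_1$. Consequently the atom has posterior probability at least $c$. It contributes to (13.4) a term of sign $\mp$ and of size at least $c\,\omega_1$. The remaining mass contributes at most

$$C\sum_{j\ge5}\frac j{\omega_1s}\,e^{-j^2/(2\omega_1^2s)}\le C\omega_1e^{-1/c_0}.$$

These constants do not depend on $c_0$, so it suffices to take $c_0$ small. $\square$

**The rule.** Let $d(w)=\min_l\big||w|-r_l\big|$ and $\eta=(2a-1)/4$. Let $t_0$ be the least power of $2$ with $t_0\ge2/s_0$, so that $t_0\asymp\log R$.

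If $|X|\notin I_4$, put $T=1$. Otherwise let $T$ be the first $t\ge1$ at which one of the following holds.

(S1) $u(|W_t|,1/t)=0$.

(S2) $t\ge t_0$ is a power of $2$, and either $t=N$ or $t^{1/2}d(W_t)\ge(N/t)^\eta$.

This rule satisfies (ii). Condition (S2) tests whether $\mu$ lies on one of the spheres. Its purpose is to control the sampling time at parameter points where $G$ has no mass.

Define the event

$$\mathcal S_t=\{|X|\in I_4,\ \ u(|W_{t'}|,1/t')\ne0\text{ for }1\le t'\le t\}.$$

**Lemma 6.** *For every $\mu$,*

$$P_\mu(\mathcal S_t\mid W_t)\le Ce^{-\omega_0^2(1-1/t)/2},\qquad t\ge1, \tag{13.5}$$

$$P_\mu(\mathcal S_t\mid W_t)\le C\epsilon\,\big(d(W_t)+t^{-1/2}\big),\qquad t_0\le t\le N. \tag{13.6}$$

PROOF. Put $s=1/t$ and $Y_{s'}=W_{1/s'}$. Given $W_t=w$, the process $(Y_{s'})_{s\le s'\le1}$ is a Brownian motion started at $w$, whatever $\mu$ may be. On $\mathcal S_t$, the function $u(|Y_{s'}|,s')$ keeps one sign on $[s,1]$.

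Both asserted bounds exceed a fixed negative power of $R$. We may therefore discard the negligible event that $|Y_{s'}-w|>R^{1/8}$ for some $s'\le1$. In particular we may assume $|w|\in I_5$. By Itô's formula,

$$|Y_{s'}|=|w|+\beta_{s'-s}+\int_s^{s'}\frac{k-1}{2|Y_x|}\,dx, \tag{13.7}$$

where $\beta$ is a real Brownian motion and the integrand lies in $[0,k/R]$.

*Proof of (13.5).* By the Markov property at time $2/\omega_0^2$, it suffices to treat $s\ge2/\omega_0^2$. Put $\omega=\omega(|w|)\ge\omega_0$. Introduce the time scale $x=\omega^2(s'-s)$, which runs up to $x_1=\omega^2(1-s)$.

Along the path, $\omega(|Y_{s'}|)=\omega+O(\omega R^{-7/8})$. By (13.7),

$$\Phi(|Y_{s'}|)=\Theta(x)+O(R^{-1/2}),\qquad\Theta(x)=\Phi(|w|)+\omega\beta_{x/\omega^2},$$

and $\Theta$ is a standard Brownian motion started at $\Phi(|w|)$.

We have $|\sin n\Phi|\le n|\sin\Phi|$ and $\sum_{n\ge2}n^2e^{-(n^2-1)}<\frac12$. So the series in Lemma 4 equals its first term times a factor in $[\frac12,\frac32]$. Also $A\asymp1$ along the path. It follows that $u$ has the sign of $-\sin\Theta(x)$ whenever $\Theta(x)$ is farther than

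$$\Delta(x)=C\big(e^{-(x_1-x)/2}+R^{-1/4}\big)$$

from $\pi\mathbb Z$. The function $\Delta$ is increasing, and $\Delta(x)\le1$ for $x\le x_1-C$.

Thus on $\mathcal S_t$, by continuity, $\Theta(x)$ stays within $\Delta(x)$ of a single interval $[j\pi,(j+1)\pi]$ for $0\le x\le x_1-C$. At most two values of $j$ are compatible with $\Theta(0)$.

The unit-time transition operator of Brownian motion killed outside an interval of length $\pi+2\Delta$ has $L_2$ norm

$$\exp\big(-\tfrac12(1+2\Delta/\pi)^{-2}\big)\le e^{-1/2+\Delta}.$$

The density of $\Theta(1)$ has $L_2$ norm at most $1$. Since $x_1=O(\log R)$, we have $\sum_{1\le i\le x_1}\Delta(i)\le C$. Multiply the operator bounds over successive unit intervals, and apply the Cauchy–Schwarz inequality at the end. The probability is at most $Ce^{-x_1/2}$, a bound which is trivial when $x_1$ is bounded. This proves (13.5).

*Proof of (13.6).* Now $s\le s_0/2$. Let $r_l\in I_6$ be a radius nearest to $|w|$. By Lemma 5, on $\mathcal S_t$ the path $|Y_{s'}|$ avoids one of the two lines $r_l\pm\omega_1s'$ throughout $[s,s_0]$. The sign of $u(|w|,s)$ determines which line.

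The initial distance to this line is at most $x_0=d(w)+\omega_1s$. By (13.7), the distance is bounded above by a Brownian motion with drift $2\omega_1$ started at $x_0$. That process stays positive for a time $s_0/2=c_0/(2\omega_1^2)$ with probability at most $C\omega_1x_0$. This follows by scaling from the first passage distribution of Brownian motion with drift.

By the Markov property at $s_0$, (13.5) and (13.1), the conditional probability of the remaining requirement $\mathcal S_{1/s_0}$ is at most $Ce^{-\omega_0^2/2}=C\epsilon/\omega_0$. The product of the two bounds is at most $C\epsilon x_0$. Since $\omega_1s\le s^{1/2}$, this proves (13.6). $\square$

**Proof of (iii).** We have $\{T>t\}\subset\mathcal S_t$ and

$$E_\mu T^a=1+\int_1^Nat^{a-1}P_\mu(T>t)\,dt.$$

By (13.5), the integral over $[1,2]$ is $O(\omega_0^{-2})$, and the integral over $[2,t_0]$ is $O(t_0^2e^{-\omega_0^2/4})$. Both are $O(1/\log R)$.

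If $t\in[t_0,N)$ is a power of $2$, then $T>t$ also requires $d(W_t)<t^{-1/2}(N/t)^\eta$. So (13.6) gives

$$P_\mu(T>t)\le C\epsilon\,t^{-1/2}(N/t)^\eta.$$

Since $a-\frac12=2\eta$, the rest of the integral is at most $C\epsilon N^\eta\sum t^\eta\le C\epsilon N^{a-1/2}$, the sum being over these powers of $2$.

**Proof of (iv).** We divide the event according to the way sampling ends.

First suppose that $|X|\in I_{10}\setminus I_4$. Then $T=1$ and $\omega(|X|)=\omega_1$. On this region Lemma 4 gives $|u(\cdot,1)|\le CR^{-2H}$. Also $G^*(\cdot,1)\ge c$ there, since $G$ gives mass at least $c$ to each unit ball centered in the region. By (13.3), the contribution to $J$ is

$$\int u^2/G^*\le CR^{k-4H}\le CR^k\epsilon N^{-3/2}.$$

Second, if (S1) holds at $T$, then $\delta_G=\delta_g$ by (13.3). The contribution is zero.

What remains is the union of the events $F_t=\{T=t\}\cap\mathcal S_t$, over powers $t$ of $2$ in $[t_0,N]$. On $F_t$ condition (S2) holds. We apply (12.1). Parameter points with $|\mu|\notin I_5$ make a negligible contribution, because $P_\mu(|X|\in I_4)$ is negligible for them.

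On $\{|\mu|\in I_5\}$ the measure $G$ is carried by the spheres. For $\mu$ on a sphere, let $V=t^{1/2}|W_t-\mu|$, the length of a standard normal vector. Then $t^{1/2}d(W_t)\le V$, and on $F_t$ we have $t^{1/2}|\delta_g-\mu|\le V+C$. For $t<N$, (13.6) gives

$$E_\mu\big[|\delta_g-\mu|^2;F_t\big]\le C\epsilon\,t^{-3/2}E\big[(1+V)^3;\ V\ge(N/t)^\eta\big].$$

For $t=N$ the same bound holds without the restriction on $V$. Writing $t=2^{-i}N$, we see that the sum over $t$ is at most

$$C\epsilon N^{-3/2}\sum_{i\ge0}2^{3i/2}\exp(-4^{\eta i}/4)\le C\epsilon N^{-3/2}.$$

Since $G$ has mass $O(R^k)$, this proves (iv) and Proposition 1. $\square$

### 14. PROOF OF THEOREM 1: ADMISSIBILITY.

It remains to show that (a) implies (d). Suppose that (d) fails, so that $\sigma=m\nu^{q-1}$ has infinite integral. Note that $\sigma^{1-p}=m^{1-p}/\nu$. We construct one rule in $\mathcal T(a,m)$ together with a Blyth sequence for it. Different members of the sequence use disjoint groups of annuli.

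**The parameters.** Let $R_j=2^j$, and let $j_1$ be large. Given $j_n$, let $f_n$ and $\ell_n$ be the functions of Lemma 3 with $r_0=R_{j_n}$ and $\theta=1/n$. Choose $j_{n+1}>j_n$ so that

$$f_n(R)R^kg(R)\le1/n\quad\text{at }R=R_{j_{n+1}}. \tag{14.1}$$

For $j_n\le j<j_{n+1}$, let $\epsilon_j$ be the average of $\ell_n$ over $[R_j,R_{j+1}]$. Thus

$$f_n(R_{j+1})=e^{-\epsilon_jR_j}f_n(R_j). \tag{14.2}$$

Since $n\le j$ and $f_n\le1$,

$$c\min\{1/R_j,\ \sigma(R_j)/j\}\le\epsilon_j\le K/R_j.$$

Let $N_j$ be the largest power of $2$ such that

$$\epsilon_jN_j^{a-1/2}\le c_1m(R_j), \tag{14.3}$$

where $c_1\in(0,1]$ is chosen below.

By tameness there is an $H\ge K$, independent of $c_1$ and $j_1$, such that $\epsilon_j\ge R_j^{-H}$ and $N_j\le R_j^H$. Once $c_1$ is fixed and $j_1$ is large, we also have $N_j\ge\frac12(c_1R_j/K)^{2/3}\ge R_j^{1/2}$. So Proposition 1 provides a rule $T_j$ and a measure $G_j$ on an annulus $D_j$ for each $j\ge j_1$.

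**The rule.** Put $T=T_j$ on $E_j=\{R_j\le|X|<R_{j+1}\}$ for $j\ge j_1$, and put $T=1$ if $|X|<R_{j_1}$. By (ii) of Proposition 1,

$$E_\mu T^a-1=\sum_{j\ge j_1}E_\mu(T_j^a-1).$$

If $R_j\le|\mu|<R_{j+1}$, the $j$th term is at most $C/j_1+Cc_1m(|\mu|)$, by (iii) and (14.3). For any other $j$, the $j$th term is at most $CR_j^{2H}e^{-cR_j^2}$, by (ii).

Because $\inf m>1$, we have $m-1\ge cm$. Choosing first $c_1$ small and then $j_1$ large therefore gives $T\in\mathcal T(a,m)$.

**The priors.** Fix $n$, and write $R'=R_{j_n}$ and $R''=R_{j_{n+1}}$. Define

$$G^{(n)}=\begin{cases}g\,d\mu,&|\mu|<R',\\ f_n(R_j)\,G_j,&R_j\le|\mu|<R_{j+1},\quad j_n\le j<j_{n+1},\\ f_n(R'')\,g\,d\mu,&R''\le|\mu|\le1.1R'',\\ 0,&|\mu|>1.1R''.\end{cases}$$

By (i) and (14.2), $G^{(n)}$ agrees with $f_n(R_j)G_j$ on the whole of $D_j$ for $j_n\le j<j_{n+1}$. It agrees with $g\,d\mu$ on $\{|\mu|\le1.1R'\}$. Its mass on balls about the origin grows at most polynomially in the radius, uniformly in $n$.

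Let $j_n\le j<j_{n+1}$. By (12.1), the part of $G^{(n)}$ outside $D_j$ has $J(\,\cdot\,;E_j)\le Ce^{-cR_j^2}$. Subadditivity and (iv) give

$$J(G^{(n)};E_j)\le Cf_n(R_j)R_j^kg(R_j)\,\epsilon_jN_j^{-3/2}+Ce^{-cR_j^2}.$$

The maximality of $N_j$ implies $N_j^{-3/2}\le C(\epsilon_j/m(R_j))^{p-1}$. By tameness and Jensen's inequality, the first term on the right is therefore at most

$$Cf_n(R_j)R_j\,\epsilon_j^p\,\sigma(R_j)^{1-p}\le C\int_{R_j}^{R_{j+1}}\ell_n^p\sigma^{1-p}f_n\,dr.$$

By (12.3), the sum of these terms over $j$ is at most $Cn^{1-p}$.

Two events remain. On $\{|X|<R'\}$, split $G^{(n)}$ at radius $1.1R'$. Apply (12.2) to the inner part and (12.1) to the outer part. The contribution is at most $Ce^{-cR'^2}$.

On $\{|X|\ge R''\}$, apply (12.1). By (14.1), the mass of $G^{(n)}$ on $\{|\mu|\ge0.95R''\}$ is at most $C/n$. The rest of the mass contributes at most $Ce^{-cR''^2}$.

Hence $J(G^{(n)})\to0$. By Lemma 2, $\delta_g$ is admissible after $T$, so (a) fails. This completes the proof of Theorem 1. $\square$

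### 15. PROOF OF THEOREM 3.

The observation $X$ may now be unavailable. We replace the function of $X$ used before by an integral over early times.

The hypothesis on $b$ is equivalent to $b+k<q(k-1)$. Choose $\kappa\in(1,k)$ and $\varepsilon\in(0,1)$ such that

$$b+\kappa\le q(\kappa-1)(1-\varepsilon). \tag{15.1}$$

For $0<t_1\le1$ put

$$\xi_0=-\int_0^{T\wedge t_1}t^{\kappa/2-2}Z_t\,e^{-|Z_t|^2/2t}\,dt.$$

The integrand has length at most $t^{(\kappa-3)/2}$, so $\xi_0$ is bounded. We verify the conditions of Lemma 1 with $U=B_T$, $m=(1+r)^b$ and $\Gamma=c(1+r)^{-\kappa}$.

By optional sampling,

$$-E_\mu[\xi_0\cdot B_T]=\int_0^{t_1}t^{\kappa/2-2}E_\mu\big[Z_t\cdot B_t\,e^{-|Z_t|^2/2t};\ T>t\big]\,dt. \tag{15.2}$$

Without the restriction $T>t$, the expectation equals

$$2^{-k/2-1}\,t\,(k-t|\mu|^2/2)\,e^{-t|\mu|^2/4}.$$

Put $Q(\mu)=\int_0^{t_1}t^{\kappa/2-1}e^{-t|\mu|^2/4}dt$. Integration by parts shows that the unrestricted integral in (15.2) is at least $2^{-k/2-1}(k-\kappa)Q(\mu)$.

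To bound the effect of the restriction, write $y=t^{-1/2}Z_t$ and $z=t^{1/2}\mu$, and change measure to $P_0$. By the Cauchy–Schwarz inequality, the part of the expectation on $\{T\le t\}$ has absolute value at most

$$t\,E_0\big[|y|\,|y-z|\,e^{-|y-z|^2/2};\ T\le t\big]\le Ct\,P_0(T\le t_1)^{1/2}e^{-t|\mu|^2/8}.$$

Its contribution to the integral is at most $CP_0(T\le t_1)^{1/2}Q(\mu)$, with $C$ independent of $t_1$. Since $T>0$, we can fix $t_1$ so small that (15.2) is at least $cQ(\mu)\ge c(1+|\mu|)^{-\kappa}$. This is condition (i).

For large $|\mu|$ let $t_*=|\mu|^{-2(1-\varepsilon)}$. By time inversion, outside an event of probability $O(\exp(-c|\mu|^{2\varepsilon}))$ we have $|W_t|\ge|\mu|/2$ for all $t\ge t_*$. For those $t$ it follows that $|Z_t|^2/t\ge|\mu|^{2\varepsilon}/4$. Splitting the integral that defines $\xi_0$ at $t_*$ then gives

$$|\xi_0|\le Ct_*^{(\kappa-1)/2}+C\exp(-c|\mu|^{2\varepsilon})\le C|\mu|^{-(\kappa-1)(1-\varepsilon)}.$$

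By (15.1), this is condition (ii).

Lemma 1 now yields an estimator whose risk is strictly smaller than that of $Z_T/T$ wherever the latter is finite. If the risk of $Z_T/T$ is infinite everywhere, a constant estimator dominates it. $\square$

## BIBLIOGRAPHY

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. *Ann. Statist.* 7, 960–994.

Brown, L. D. (1988). The differential inequality of a statistical estimation problem. In *Statistical Decision Theory and Related Topics IV*, Vol. 1 (S. S. Gupta and J. O. Berger, eds.), 299–324. Springer, New York.

Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, Vol. 1, 205–230. Academic Press, New York.

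Ghosh, M., Nickerson, D. M. and Sen, P. K. (1987). Sequential shrinkage estimation. *Ann. Statist.* 15, 817–829.

Hartigan, J. A. (2010). Asymptotic admissibility of priors and elliptic differential equations. arXiv:1003.1170.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1, 361–379.

Natarajan, J. and Strawderman, W. E. (1985). Two-stage sequential estimation of a multivariate normal mean under quadratic loss. *Ann. Statist.* 13, 1509–1522.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, Berlin.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41, 1410–1429.

Roshka, O. (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides. arXiv:2610.34309.

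Shin, J., Ramdas, A. and Rinaldo, A. (2019). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1, 197–206.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Troyanov, M. (1999). Parabolicity of manifolds. *Siberian Adv. Math.* 9, 125–150.
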